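# Momentum Gradient Descent with Early Stopping Attains the Optimal Rotation-Invariant Risk in Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Early-stopped gradient methods are usually judged against ridge regression, and mostly on least squares. We judge momentum gradient descent (MGD) against *every* rotation-invariant learner, in generalized linear models with a log-concave likelihood. The models include logistic, probit and Poisson regression and noiseless halfspaces. The competitors include $\ell_2$-penalized estimators, radial kernel methods and fully connected networks trained by SGD, each tuned to the instance. For Gaussian features with a general covariance and a fixed signal, we determine the exact limit of the best risk in this class as $p/n\to\gamma$. We prove that a fixed number of early-stopped MGD runs on least squares, with the responses refreshed between runs, comes arbitrarily close to this limit. For classification, a single learner attains it without knowing the covariance, the signal or the link.

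## 1 Introduction

An optimizer that is halted early returns a regularized estimate even though its objective contains no penalty. This form of implicit regularization was studied for neural networks by [Morgan and Bourlard, 1990], and it became a central topic after the experiments of [Zhang et al., 2017].

Our subject is MGD [Polyak, 1964]. For least squares, [Ali et al., 2019] proved that optimally stopped gradient flow has Bayes risk within a factor 1.22 of optimally tuned ridge. [Wang et al., 2022] obtained the factor 1.035 for a momentum flow whose friction is adapted to each eigendirection. They left open the limiting out-of-sample risk for a general covariance, and the behavior of momentum in other linear models. Ridge is a natural benchmark in both papers because it is the Bayes rule for Gaussian responses and a spherical Gaussian prior. With a fixed signal or binary labels it loses that status. The underlying question is how well *any* method without a preferred coordinate system can do, and whether momentum does that well.

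Recent work on least squares has widened the comparison. Gradient descent dominates ridge up to constants [Wu et al., 2026], and principal component regression dominates monotone filters in the same sense [Kim et al., 2026]. The best spectral filter is studied by [Lecoiu et al., 2026; Lu et al., 2026; Stark et al., 2026], and [Dicker, 2016] goes beyond filters for isotropic features. For generalized linear models, the Bayes risk is known for isotropic features [Barbier et al., 2019], and [Maillard et al., 2020] treat certain correlated designs under a spherical Gaussian prior. In those results the prior on the signal is given and is independent of the design. Here the signal is aligned with a covariance that the learner sees only through the sample, so the design itself carries information about the signal.

Our contributions are the following.

- We reduce the problem to two scalar equations, one for the likelihood and one for the covariance and signal. They have a unique solution (Lemma 2).
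- We compute the limiting out-of-sample law of MGD with refreshed responses (Theorem 1).
- We prove that its prediction asymptotically retains all the information about a test label that a rotation-invariant learner can use (Theorem 2). This gives the exact optimal risk for every bounded loss, and MGD attains it to any accuracy (Theorem 3, the main result).
- For finite label sets, we obtain one learner that is optimal on all instances at once (Theorem 4).

Several tools are borrowed. The outer loop is a form of orthogonal or vector approximate message passing [Ma and Ping, 2017; Schniter et al., 2016; Rangan et al., 2019]. Polynomial linear steps appear in [Liu et al., 2022], and filters designed from the spectral measure of the signal appear in [Dudeja et al., 2024]. Scalar equations of the same form were predicted for known priors by [Opper and Winther, 2001; Kabashima, 2008]. The idea of proving optimality by integrating an algorithm's error along a path of channels is that of [Montanari and Tse, 2006; Deshpande et al., 2017].

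## 2 Generalized Linear Models and MGD

### 2.1 The Data Model

Let $x_0,x_1,\dots,x_n$ be independent $N(0,\Sigma)$ vectors in $\mathbb R^p$, where $x_0$ is the test point. Given the features, the labels $y_i$ are independent with densities $Q(\cdot\mid f_i)$, where $f_i=x_i^\top\beta_0$. The densities are taken with respect to a $\sigma$-finite measure on a standard Borel space. We absorb the signal strength into the channel $Q$, so that $\beta_0^\top\Sigma\beta_0=1$. The pair $(\Sigma,\beta_0)$ is deterministic and varies with $n$, while $Q$ is fixed.

**Assumption A1.** $p/n\to\gamma\in(0,\infty)$, and $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$ for a constant $\kappa$.

**Assumption A2.** If $(\tau_j,\psi_j)$ are the eigenpairs of $\Sigma$, then $\frac1p\sum_j\delta_{\tau_j}$ and $\sum_j\tau_j(\psi_j^\top\beta_0)^2\delta_{\tau_j}$ converge weakly to probability measures $G$ and $B$.

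**Assumption A3.** For each $y$, the function $Q(y\mid\cdot)$ is log-concave, with zero values allowed. If $F\sim N(0,1)$ and $Y\sim Q(\cdot\mid F)$, the mutual information $J_\infty=I(F;Y)$ is positive and finite.

Let $X\in\mathbb R^{n\times p}$, $f=X\beta_0$ and $y$ collect the training data. Put $\hat\Sigma=X^\top X/n$ and $K=XX^\top/n$. Limits of random quantities are in probability unless stated otherwise.

We use the following form of the Marchenko–Pastur law [Silverstein, 1995; Silverstein and Choi, 1995; Rubio and Mestre, 2011]. The spectral distribution of $K$ converges to a compactly supported law $\mu$. For $z\in\mathbb C^+$, the transform $m(z)=\int(s-z)^{-1}d\mu(s)$ is the only solution in $\mathbb C^+$ of
$$z=-\frac1m+\gamma\int\frac{\tau\,dG(\tau)}{1+\tau m}.\tag{1}$$
It extends continuously to real $s\ne0$, where $\mu$ has density $\operatorname{Im}m(s)/\pi$. Moreover,
$$\beta_0^\top(\hat\Sigma-z)^{-1}\beta_0+z^{-1}\beta_0^\top(I+m(z)\Sigma)^{-1}\beta_0\to0.$$
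We also use that $E\|K\|=O(1)$ and that $\|K\|$ stays below a constant with probability tending to one.

Since $f^\top(K-z)^{-1}f/n=\beta_0^\top\hat\Sigma(\hat\Sigma-z)^{-1}\beta_0$, the spectral measure of $K$ at $f/\sqrt n$ converges to the probability measure $\nu$ with transform $\int m/(1+\tau m)\,dB(\tau)$. It gives $[0,\delta)$ mass at most $\delta\|\beta_0\|^2\le\kappa\delta$, so $\nu(\{0\})=0$. Comparing imaginary parts on the real axis shows that the part of $\nu$ that is absolutely continuous with respect to $\mu$ has density
$$g(s)=\int\frac{dB(\tau)}{|1+\tau m(s)|^2}\quad(s>0),\qquad g(0)=0.\tag{2}$$
The measure $\nu$ may also have a singular part, for instance at an outlying eigenvalue. We write $\mu(A)$ and $\nu(A)$ for the integrals of a function $A$.

### 2.2 Momentum Gradient Descent

For a response vector $r\in\mathbb R^n$, MGD on $\frac1{2n}\|r-X\beta\|^2$ starts from $\beta_{(-1)}=\beta_{(0)}=0$ and iterates
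$$\beta_{(l+1)}=\beta_{(l)}-\eta_lX^\top(X\beta_{(l)}-r)/n+\alpha_l(\beta_{(l)}-\beta_{(l-1)}).$$
The step sizes $\eta_l$ and momenta $\alpha_l$ are scalars of either sign.

**Lemma 1.** *For every real polynomial $q$ of degree less than $k$, there are $k$ steps of MGD, with parameters depending only on $q$, whose output is $q(\hat\Sigma)X^\top r/n$.*

*Proof.* Each iterate has this form for some $q_l$, and $H_l(s)=1-sq_l(s)$ satisfies
$$H_{l+1}=(1-\eta_ls)H_l+\alpha_l(H_l-H_{l-1}).$$
Factor $1-sq(s)$ over the reals. One step without momentum produces a factor $1-\eta s$. An irreducible factor $1-c_1s+c_2s^2$ is produced by two steps of size $\eta=\sqrt{c_2}$, with momenta $0$ and $c_1/\eta-2$. ∎

As in iteratively reweighted least squares, we apply this solver to working responses. Starting from $u^1=0$, round $t=1,\dots,T$ computes
$$r^t=\phi_t(u^t,y),\qquad\beta^t=q_t(\hat\Sigma)X^\top r^t/n,\qquad u^{t+1}=X\beta^t+c_tr^t.\tag{3}$$
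Here $\phi_t$ acts on each coordinate, $c_t$ is a scalar, and $\beta^t$ is one early-stopped MGD run. The output is $\hat\beta^{\rm mgd}=\beta^T$. Note that $u^{t+1}=A_t(K)r^t$, where $A_t(s)=c_t+sq_t(s)$ can be any polynomial.

### 2.3 Underlying Scalar Problems

For $a\ge1$ let $U_a=(a-1)F+\sqrt{a-1}\,Z$, with $Z\sim N(0,1)$ independent of $(F,Y)$. Given $U_a$, the variable $F$ is $N(U_a/a,1/a)$. Define $\hat f_a(u,y)=E[F\mid U_a=u,Y=y]$ and
$$v(a)=E(F-\hat f_a(U_a,Y))^2,\qquad\Lambda(a)=\frac1{v(a)}-a,$$
$$e(\lambda)=\int\frac{g}{1+\lambda g}\,d\mu,\qquad\Gamma(\lambda)=\frac1{e(\lambda)}-\lambda\qquad(\lambda\ge0).$$
The equations that determine the optimal risk are
$$v(a)=e(\lambda)=\frac1{a+\lambda},\qquad\text{that is,}\qquad\lambda=\Lambda(a),\quad a=\Gamma(\lambda).\tag{4}$$

We need three standard facts.

- If a square-integrable vector is observed in Gaussian noise of precision $h$, the $h$-derivative of the mutual information is half the minimum mean squared error (the I-MMSE identity [Guo et al., 2005]).
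- For a scalar, the $h$-derivative of that error is minus the mean square of the posterior variance [Guo et al., 2011].
- A density proportional to $e^{-ax^2/2}$ times a log-concave function has variance at most $1/a$ [Brascamp and Lieb, 1976].

Applying the first fact with and without conditioning on $Y$ gives
$$J(a):=I(U_a;Y)=I(F;U_a)-I(F;U_a\mid Y)=\frac12\int_1^a\Big(\frac1b-v(b)\Big)db.\tag{5}$$
By data processing and lower semicontinuity of mutual information, $J(a)\uparrow J_\infty$ as $a\to\infty$.

**Lemma 2.** *The functions $\Lambda$ and $\Gamma$ are continuous and nondecreasing, with $\Lambda(1)>0$ and $\Gamma(0)\ge1$. The system (4) has a unique solution $(a_*,\lambda_*)$. The difference $\Lambda(\Gamma(\lambda))-\lambda$ is positive for $\lambda<\lambda_*$ and negative for $\lambda>\lambda_*$.*

*Proof.* Let $\sigma_a^2=\operatorname{Var}(F\mid U_a,Y)$, which lies in $(0,1/a]$ by A3. Then $-v'=E\sigma_a^4\in[v^2,v/a]$. Hence $\Lambda(a)$ and $av(a)$ are nondecreasing.

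By (5), $2J_\infty=\int_1^\infty(1-av(a))\,da/a$. This integral is positive and finite, and $1-av(a)$ is nonnegative and nonincreasing. Therefore $v(1)<1$ and $av(a)\to1$. So $\Lambda(a)\ge\Lambda(1)>0$, and $\Lambda(a)/a=1/(av(a))-1$ is nonincreasing with limit zero.

Next, $-e'=\int g^2(1+\lambda g)^{-2}d\mu\ge e^2$, so $\Gamma$ is nondecreasing. Also $0<e(0)\le1$. Since $\lambda e(\lambda)$ is strictly increasing, $\Gamma(\lambda)/\lambda$ is strictly decreasing. It follows that
$$\frac{\Lambda(\Gamma(\lambda))}{\lambda}=\frac{\Lambda(\Gamma(\lambda))}{\Gamma(\lambda)}\cdot\frac{\Gamma(\lambda)}\lambda$$
is strictly decreasing. It tends to infinity as $\lambda\to0$. As $\lambda\to\infty$ it tends to zero, through the first factor if $\Gamma$ is unbounded and through the second otherwise. ∎

Define the working response
$$\phi_{[a]}(u,y)=\frac{\hat f_a(u,y)/v(a)-u}{\Lambda(a)}.$$
It is Lipschitz in $u$, uniformly in $y$, because $\partial_u\hat f_a$ is a posterior variance.

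A *matched design* consists of numbers $a_1=1$, $a_2,\dots,a_{T+1}\ge1$ and polynomials $A_1,\dots,A_T$ such that, with $\lambda_t=\Lambda(a_t)$,
$$\mu(A_t)=0,\qquad\nu(A_t)=a_{t+1}-1,\qquad\nu(A_t^2)+\frac{\mu(A_t^2)}{\lambda_t}=a_{t+1}(a_{t+1}-1).\tag{6}$$
It specifies (3) through $\phi_t=\phi_{[a_t]}$, through $c_t+sq_t(s)=A_t(s)$ for $t<T$, and through the final filter
$$q_T(s)=\int\frac{A_T(s)-A_T(s')}{s-s'}\,d\mu(s').\tag{7}$$
The algorithm does not use $u^{T+1}$, and in the analysis we redefine it as $A_T(K)r^T$.

**Lemma 3.** *(i) The variable $W=\phi_{[a]}(U_a,Y)-F$ satisfies $EWF=EWU_a=0$ and $EW^2=1/\Lambda(a)$.*

*(ii) For every $\varepsilon>0$ there is a matched design with $a_*-\varepsilon\le a_{T+1}\le a_*$.*

*Proof.* (i) We have $\Lambda(a)W=\Delta/v+\Delta'$, where $\Delta=\hat f_a-F$ and $\Delta'=aF-U_a$. Both are orthogonal to $U_a$. The claims follow from
$$E\Delta F=-v,\quad E\Delta'F=1,\quad E\Delta^2=v,\quad E\Delta'^2=a,\quad E\Delta\Delta'=-av.$$

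(ii) Fix $\lambda>0$ and let $\tilde\nu=\nu+\mu/\lambda$. The derivative $\chi=d\mu/d\tilde\nu$ is bounded and equals $\lambda/(1+\lambda g)$ $\mu$-almost everywhere. Polynomials are dense in $L^2(\tilde\nu)$. By Cauchy–Schwarz, the infimum of $\tilde\nu(P^2)$ over polynomials with $\mu(P)=1$ is therefore $1/\mu(\chi)=1/(\lambda(1-\lambda e(\lambda)))$. Substituting $A=1-P$ gives
$$\inf_{\mu(A)=0}\big[1-2\nu(A)+\tilde\nu(A^2)\big]=\frac1{\mu(\chi)}-\frac1\lambda=\frac1{\Gamma(\lambda)}.$$

Take a near minimizer and multiply it by the scalar that minimizes the bracket. The resulting $A$ has $\nu(A)=\tilde\nu(A^2)=1-1/a'$, where $a'\in[1,\Gamma(\lambda)]$ is as close to $\Gamma(\lambda)$ as we wish. Then $a'A$ satisfies (6) with $\lambda_t=\lambda$ and $a_{t+1}=a'$.

By Lemma 2, the iterates of $\Gamma\circ\Lambda$ started at $1$ increase to $a_*$. By continuity and monotonicity, a matched design can follow finitely many of them from below to any accuracy. ∎

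## 3 Measures of Risk

### 3.1 Prediction Risk of Invariant Learners

A learner is a possibly randomized map from $(X,y,x_0)$ to an action $\hat y$. Fix a measurable loss $\ell$ with values in $[0,1]$. The risk of the learner is $E\ell(\hat y,y_0)$.

We call a learner *invariant* if the law of its output is unchanged when $x_0,\dots,x_n$ are all multiplied by one orthogonal matrix. It may be designed with full knowledge of $(\Sigma,\beta_0,Q)$ and may use unlimited computation. Only the resulting map must be invariant. The class contains (3), $\ell_2$-penalized estimators, and principal component and radial kernel methods. It also contains networks with a fully connected, i.i.d. Gaussian initialized first layer, trained by SGD with momentum and weight decay (cf. [Ng, 2004]). Let ${\rm Risk}_n^*$ be the infimum of the risk over this class.

For an observation $D$ and a label $Y$, put ${\rm Risk}(D)=\inf_dE\ell(d(D),Y)$. Two configurations of vectors have the same Gram matrix exactly when they differ by an orthogonal map. Hence, with label $y_0$,
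$${\rm Risk}_n^*={\rm Risk}(D_n),\qquad D_n=\big((x_i^\top x_j)_{0\le i,j\le n},\,y\big).$$

A *quantizer* $u\mapsto[u]$ records the cell of $u$ in a finite partition of $\mathbb R$ into intervals with nonzero rational cut points. The supremum of $I([U_a];Y)$ over quantizers is $J(a)$.

**Lemma 4.** *(i) If $Y\to D\to D'$ is a Markov chain and $D'$ takes finitely many values, then*
$$0\le{\rm Risk}(D')-{\rm Risk}(D)\le\sqrt{(I(D;Y)-I(D';Y))/2}.$$
*(ii) Suppose that $\hat u_n$ is independent of $Y$ given $F$, and that $(F,\hat u_n)\to(F,U_a)$ in law. Then $([\hat u_n],Y)\to([U_a],Y)$ in total variation for every quantizer, and $\liminf I(\hat u_n;Y)\ge J(a)$.*

*Proof.* (i) The first inequality holds because randomization cannot lower a Bayes risk. The difference of informations is $I(D;Y\mid D')$. This is the divergence from the law under which $D$ and $Y$ are independent given $D'$, with the same conditional marginals. Under that law every rule $d(D)$ has risk at least ${\rm Risk}(D')$. Now apply Pinsker's inequality.

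(ii) The law of $F$ is fixed. So for each cell, the conditional probability given $F$ that $\hat u_n$ lies in it converges weak-* in $L^\infty$. Integrating against $Q(y\mid\cdot)$ shows that the joint densities converge almost everywhere, and Scheffé's lemma applies. The last claim follows by lower semicontinuity. ∎

### 3.2 Prediction Risk of MGD

Write $X=O\tilde X$, where $\tilde X$ has the law of $X$ and $O$ is an independent Haar orthogonal $n\times n$ matrix. Put $\tilde f=\tilde X\beta_0$ and $\tilde K=\tilde X\tilde X^\top/n$. Generate $y_i$ from $f_i$ and an independent seed $\xi_i$. For vectors in $\mathbb R^n$, $b\approx b'$ means $\|b-b'\|/\sqrt n\to0$.

**Lemma 5.** *For a matched design, the following hold on an enlarged probability space.*

*(i) For $t\le T+1$ we have $u^t\approx\hat u^t$, where the rows $(f_i,y_i,\hat u_i^t)$ are independent copies of $(F,Y,U_{a_t})$.*

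*(ii) For $t\le T$ we have $O^\top r^t\approx\tilde f+\tilde w^t$, where $\tilde w^t\sim N(0,I/\lambda_t)$ is independent of $\tilde X$.*

*Proof.* We use the conditioning technique of [Bolthausen, 2014], in the form used for Haar matrices by [Rangan et al., 2019]. In this proof inner products are divided by $n$, and a combination always has constant coefficients.

Reveal $\tilde X$ and $\xi$. Then reveal $O$ through pairs $(\tilde b,b)$ with $b=O\tilde b$, choosing one member of each pair from what is already known. Given the past, $O$ is uniform among the orthogonal matrices that respect the revealed pairs. The revealed vectors on each side will be asymptotically orthonormal.

Suppose that $\tilde b$ is known, and that its inner products with itself and with the revealed vectors converge to constants. Subtract the corresponding combination of revealed vectors. If the remainder is $\approx0$, reveal nothing. Otherwise normalize it by a constant and reveal its image. Up to $\approx$, the image is uniform on a sphere of radius $\sqrt n$ in a subspace of bounded codimension. It is therefore $\approx$ a standard Gaussian vector $z_l$ independent of the past. We call such a pair *forward*. The same operation for $O^\top$ produces *backward* pairs and Gaussian vectors $\tilde z_l$.

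The first forward pair is $(\tilde f,f)$, with $z_0=f$. Thus the $z_l$ are i.i.d. and independent of $\xi$, and the $\tilde z_l$ are i.i.d. and independent of $\tilde X$.

Assume (i) at time $t$, with $\hat u^t$ a combination of the $z_l$. This holds for $t=1$. Put $w^t=\phi_t(\hat u^t,y)-f$, so that $r^t\approx f+w^t$ by the Lipschitz property. By Lemma 3(i), $w_i^t$ is orthogonal in $L^2$ to $f_i$ and $\hat u_i^t$. Any combination of the $z_{l,i}$ orthogonal to these two variables is independent of $w_i^t$. By the law of large numbers, $w^t$ is asymptotically orthogonal to all forward vectors.

The backward vectors on this side are combinations of $w^1,\dots,w^{t-1}$, so their inner products with $w^t$ converge. Applying the operation to $w^t$ gives $O^\top w^t\approx\tilde w^t$, a combination of the $\tilde z_l$. Its variance is $1/\lambda_t$ by Lemma 3(i). This proves (ii).

Now $u^{t+1}\approx O\tilde u^{t+1}$, where $\tilde u^{t+1}=A_t(\tilde K)(\tilde f+\tilde w^t)$. For every polynomial $P$,
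$$\langle\tilde f,P(\tilde K)\tilde f\rangle\to\nu(P),\qquad\langle\tilde f,P(\tilde K)\tilde z_l\rangle\to0,\qquad\langle\tilde z_l,P(\tilde K)\tilde z_{l'}\rangle\to\delta_{ll'}\mu(P).$$
Since $\mu(A_t)=0$, the vector $\tilde u^{t+1}$ is asymptotically orthogonal to all backward vectors. The forward vectors on this side are combinations of $\tilde f,\tilde u^2,\dots,\tilde u^t$, so the other inner products converge too. Hence $O\tilde u^{t+1}$ is $\approx$ a combination $\hat u^{t+1}$ of the $z_l$. By (6), its inner products with $f$ and with itself tend to $a_{t+1}-1$ and $a_{t+1}(a_{t+1}-1)$. This is (i) at time $t+1$. ∎

So the working responses behave like the noiseless scores $f$ plus independent Gaussian noise. The filter (7) carries this to a new point.

**Theorem 1.** *Under A1–A3, for a matched design, $(x_0^\top\beta_0,\;x_0^\top\hat\beta^{\rm mgd})\to(F,U_{a_{T+1}})$ in law.*

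*Proof.* We have $\hat\beta^{\rm mgd}=\tilde X^\top q_T(\tilde K)O^\top r^T/n$. By Lemma 5(ii), up to an error of vanishing norm it has the law of
$$\hat\beta=X^\top q_T(K)r/n,\qquad r=f+w,$$
with $w\sim N(0,I/\lambda_T)$ independent. It suffices to treat $\hat\beta$.

Add the test point as coordinate $0$, with its own Gaussian noise, to form $X_+$, $f_+$, $r_+$ and $K_+=X_+X_+^\top/n$. Splitting each index path at its last visit to $0$ gives
$$(K_+^lr_+)_0=(K_+^l)_{00}\,r_0+\sum_{j<l}(K_+^j)_{00}\;x_0^\top X^\top K^{l-1-j}r/n.$$
The law of $(K_+,f_+,r_+)$ is invariant under rotations of $\mathbb R^{n+1}$, so $(K_+^j)_{00}\to\mu(s^j)$. The other factors are bounded in probability. By (7) and $\mu(A_T)=0$,
$$(A_T(K_+)r_+)_0-x_0^\top\hat\beta\to0.$$

Finally, the pair $(f_+,A_T(K_+)r_+)$ has a rotation-invariant law. By (6), its normalized Gram matrix tends to the covariance of $(F,U_{a_{T+1}})$. Its coordinate $0$ therefore converges to that Gaussian law. ∎

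## 4 Risk Bounds for Invariant Learners

### 4.1 Gaussian Responses

We first show that, for estimating $f$ from $K$ and a Gaussian observation, the fine structure of $K$ is of no use.

Let $S=(XX^\top)^{1/2}$, regarded as an operator on its range $\mathcal E$. Write $X=SV^\top$, where $V:\mathcal E\to\mathbb R^p$ is an isometry. Put $\theta=V^\top\beta_0$ and $M=V^\top\Sigma^{-1}V$. Then $f=S\theta$, $\|\theta\|^2\le\kappa$ and $0\preceq M\preceq\kappa I$.

For a standard Gaussian matrix, $V$ would be uniform given $K$. Hence in our model, given $K$, the isometry $V$ has density proportional to $\exp(-\frac12\operatorname{tr}S^2M)$ with respect to the uniform law.

Fix $\delta\in(0,1]$. For $j\ge0$, *window* $j$ is the spectral subspace of $K$ for the interval $(j\delta,(j+1)\delta]$. In this subsection a subscript $j$ denotes projection or compression to that window. For a symmetric matrix, $\operatorname{osc}$ is the largest eigenvalue minus the smallest. Sums run over nonempty windows.

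**Lemma 6.** $E\big[\sum_j\operatorname{osc}M_j\mid K\big]\le21\kappa/\sqrt\delta$.

*Proof.* For symmetric $W$ on $\mathcal E$, let $\Phi(W)=\log\int\exp(-\frac12\operatorname{tr}WM)\,dV$. This is a symmetric convex function of the eigenvalues of $W$, and its partial derivatives lie in $[-\kappa/2,0]$.

Let $W$ and $W'$ have equal traces and decreasingly ordered eigenvalues $s_i$ and $s_i'$. By symmetry and convexity, the partial derivatives $d_i$ at $s'$ are also decreasingly ordered. Convexity and summation by parts give
$$\Phi(W')-\Phi(W)\le\sum_id_i(s_i'-s_i)=\sum_{l<\dim\mathcal E}(d_l-d_{l+1})\sum_{i\le l}(s_i'-s_i).$$
For every $x$ we have $\sum_{i\le l}s_i'\le lx+\operatorname{tr}(W'-x)_+$. The same relation for $W$ is an equality at $x=s_l$. Therefore
$$\Phi(W')-\Phi(W)\le\frac\kappa2\sup_x\big[\operatorname{tr}(W'-x)_+-\operatorname{tr}(W-x)_+\big].\tag{8}$$

Choose unit vectors $\zeta_j,\zeta_j'$ in each window and $\vartheta>0$. Take
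$$W=S^2,\qquad W'=W-2\vartheta\sum_j(\zeta_j\zeta_j^\top-\zeta_j'\zeta_j'^\top).$$
In each window the perturbation has trace zero and norm at most $2\vartheta$. So window $j$ contributes nothing to the bracket in (8) unless $x$ is within $2\vartheta$ of $(jn\delta,(j+1)n\delta]$. At most $2+4\vartheta/(n\delta)$ windows contribute. Each contributes at most $2\vartheta$, because $W_j'\preceq W_j+2\vartheta\zeta_j'\zeta_j'^\top$. Thus
$$\log E\Big[\exp\Big(\vartheta\sum_j(\zeta_j^\top M\zeta_j-\zeta_j'^\top M\zeta_j')\Big)\Bigm|K\Big]\le\kappa\vartheta\Big(2+\frac{4\vartheta}{n\delta}\Big).$$

Let $\zeta_j,\zeta_j'$ range over a $1/4$-net of the unit sphere of each window. There are at most $81^n$ joint choices, and the largest value of the sum is at least $\frac12\sum_j\operatorname{osc}M_j$. Bounding a maximum of exponentials by their sum yields
$$\frac12E\Big[\sum_j\operatorname{osc}M_j\Bigm|K\Big]\le\frac{n\log81}\vartheta+2\kappa+\frac{4\kappa\vartheta}{n\delta}.$$
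Take $\vartheta=n\sqrt\delta$. ∎

**Lemma 7.** *Let $\lambda>0$ and $r=f+w$, with $w\sim N(0,I/\lambda)$ independent of $X$. Then*
$$\liminf_n\tfrac1nE\|f-E[f\mid K,r]\|^2\ge e(\lambda).$$

*Proof.* A bar denotes expectation given $(K,r)$. Put $b=Sr$ and $M'=M+\lambda\theta\theta^\top$. The posterior density of $V$ is proportional to $\exp(-\frac12\operatorname{tr}S^2M'+\lambda b^\top\theta)$.

The uniform law is invariant under $V\mapsto Ve^{tA}$ for antisymmetric $A$ on $\mathcal E$. So the $t$-derivative of the exponent at zero has posterior mean zero. This derivative is $-\frac12\operatorname{tr}A(S^2M'-M'S^2)-\lambda b^\top A\theta$. Since $A$ is arbitrary,
$$S^2\bar M'-\bar M'S^2=\lambda(b\bar\theta^\top-\bar\theta b^\top).\tag{9}$$
A commutator of two symmetric matrices has norm at most half the product of their oscillations. Compressing (9) to window $j$ therefore gives
$$\lambda\|b_j\|\operatorname{dist}(\bar\theta_j,\mathbb Rb_j)\le\tfrac12n\delta\operatorname{osc}\bar M_j'.$$

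For $j\ge1$, the condition number of $S$ on the window is at most $\sqrt2$. Applying $S$ gives
$$\|r_j\|\operatorname{dist}(\bar f_j,\mathbb RKr_j)\le\frac{n\delta}\lambda\operatorname{osc}\bar M_j'.$$
The angle between $Kr_j$ and $r_j$ has sine at most $1/j$. Also $\|\bar f_j\|\le\sqrt{(j+1)n\delta}\,\|\bar\theta_j\|$ for every $j\ge0$. Hence $\rho_j=\operatorname{dist}(\bar f_j,\mathbb Rr_j)$ satisfies, for every $j\ge0$,
$$\|r_j\|\rho_j\le\frac{n\delta}\lambda\operatorname{osc}\bar M_j'+\sqrt{2n\delta}\,\|r_j\|\|\bar\theta_j\|.$$
Since $\operatorname{osc}$ is a seminorm, Lemma 6 gives $E\sum_j\operatorname{osc}\bar M_j'\le21\kappa/\sqrt\delta+\lambda\kappa$. With Cauchy–Schwarz for the second term, we obtain $E\sum_j\|r_j\|\rho_j\le Cn\sqrt\delta$, where $C$ depends only on $\kappa$ and $\lambda$.

Next, $\rho_j\le\|\bar w_j\|\le\|r_j\|+\bar\Delta_j$, where $\Delta_j=(\|w_j\|-\|f_j+w_j\|)_+$. Consequently $\rho_j^2\le2\|r_j\|\rho_j+\bar\Delta_j^2$. Given $X$, the difference $\|w_j\|-\|f_j+w_j\|$ is 2-Lipschitz in $w$, and its mean is nonpositive by symmetry and convexity. The Gaussian Poincaré inequality gives $E[\Delta_j^2\mid X]\le4/\lambda$. At most $1+\|K\|/\delta$ windows are nonempty, so
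$$\limsup_n\tfrac1nE\sum_j\rho_j^2\le2C\sqrt\delta.\tag{10}$$

We have $\|\bar f_j\|^2=\rho_j^2+(r_j^\top\bar f_j)^2/\|r_j\|^2$. By Jensen's inequality,
$$E\|f-\bar f\|^2\ge E\sum_j\Big(\|f_j\|^2-\frac{(r_j^\top f_j)^2}{\|r_j\|^2}\Big)-E\sum_j\rho_j^2,$$
and the terms in parentheses are nonnegative.

Choose $\delta$ so that no positive multiple of it is an atom of $\nu$. Let $\mu_j,\nu_j$ be the masses of the $j$th interval. For $j\ge1$ with $\mu_j>0$, the $j$th term divided by $n$ converges to
$$\frac{\nu_j\mu_j}{\lambda\nu_j+\mu_j}\ge\int_{(j\delta,(j+1)\delta]}\frac g{1+\lambda g}\,d\mu.$$
The inequality holds because $x/(1+\lambda x)$ is increasing and concave. Apply Fatou's lemma and (10), and let $\delta\to0$. ∎

### 4.2 Log-Concave Responses

We now transfer this bound to the labels $y$. Let $y^\omega$ be obtained by keeping each label independently with probability $\omega$ and erasing it otherwise. Define
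$$j_n(\omega)=I(y_1;\,K,y_2^\omega,\dots,y_n^\omega).$$
This function is nondecreasing and lies in $[0,J_\infty]$.

**Lemma 8.** *Under A1–A3, $\limsup_nj_n(\omega)\le J(a_*)$ for every $\omega<1$.*

*Proof.* **Step 1: a potential.** Let $\iota(a)=I(F;Y\mid U_a)=J_\infty-J(a)$, and define
$$\Psi(\lambda)=\frac12\int_0^\lambda e(h)\,dh-\frac12\log\Big(1+\frac\lambda{\Gamma(\lambda)}\Big),\qquad\mathcal P_Q(\lambda)=\iota(\Gamma(\lambda))+\Psi(\lambda).$$
From $e=1/(\Gamma+\lambda)$ and (5),
$$\Psi'=\frac{\Gamma'}2\Big(\frac1\Gamma-e\Big)\ge0,\qquad\mathcal P_Q'=\frac{\Gamma'}2\Big(\frac1{\Gamma+\Lambda(\Gamma)}-\frac1{\Gamma+\lambda}\Big).$$
So $\min\Psi=\Psi(0)=0$, and by Lemma 2, $\mathcal P_Q$ is minimized at $\lambda_*$. This holds for every channel satisfying A3.

Below we use two families of channels whose potentials are concave, differentiable and uniformly Lipschitz in the channel parameter. The minimum over $\lambda$ is then concave and Lipschitz. Almost everywhere, its derivative is the partial derivative at the minimizer.

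**Step 2: erasing labels.** For $\omega\in(0,1)$ the erased channel satisfies A3 and has potential $\omega\,\iota(\Gamma(\lambda))+\Psi(\lambda)$. Let $a^\omega$ be the value of $a$ that solves (4) for it. Erasure lowers $\Lambda$, so $a^\omega\le a_*$ by Lemma 2. Step 1 gives
$$\min\mathcal P_Q=\int_0^1\iota(a^\omega)\,d\omega=J_\infty-\int_0^1J(a^\omega)\,d\omega.\tag{11}$$

If $i$ is not in an index set $L$, then $I(f;y_i\mid K,y_L)=J_\infty-I(y_i;K,y_L)$. Differentiating $I(f;y^\omega\mid K)$ in $\omega$ and using exchangeability gives
$$\tfrac1nI(f;y\mid K)=J_\infty-\int_0^1j_n(\omega)\,d\omega.\tag{12}$$

Run a matched design for the erased channel. By Lemma 5(i) and exchangeability, $(f_1,u_1^{T+1})$ converges in law to $(F,U_{a_{T+1}})$, also conditionally on the first label being erased. On that event, $u_1^{T+1}$ is a function of $(K,y_2^\omega,\dots,y_n^\omega)$. The event is independent of these variables and of $f_1$. Lemmas 4(ii) and 3(ii) now give
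$$\liminf_nj_n(\omega)\ge J(a^\omega).\tag{13}$$

**Step 3: adding Gaussian observations.** Let the channel $Q_h$ output $Y$ together with an observation of $F$ in independent Gaussian noise of precision $h$. It satisfies A3, and its potential is
$$\mathcal P_{Q_h}(\lambda)=\tfrac12\log\big(1+h/\Gamma(\lambda)\big)+\iota(\Gamma(\lambda)+h)+\Psi(\lambda).$$
The $h$-derivative of this expression is $\frac12v(\Gamma(\lambda)+h)$. Let $a_{(h)}$ solve (4) for $Q_h$. Using Step 1 and then evaluating the potential at $\lambda=\bar h$, we get
$$\frac12\int_0^{\bar h}v(a_{(h)}+h)\,dh=\min\mathcal P_{Q_{\bar h}}-\min\mathcal P_Q\le\frac12\int_0^{\bar h}e(h)\,dh+\iota(1+\bar h)-\min\mathcal P_Q.\tag{14}$$

Let $r_h$ be the vector of these Gaussian observations. Run a matched design for $Q_h$ and apply the scalar posterior mean of that channel to each coordinate of $u^{T+1}$. Truncate the result at a large constant, so that convergence in law gives convergence of the mean squared error. By Lemmas 5(i) and 3(ii),
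$$\limsup_n\tfrac1nE\|f-E[f\mid K,y,r_h]\|^2\le v(a_{(h)}+h).\tag{15}$$

The chain rule gives
$$I(f;y\mid K)\ge I(f;r_{\bar h}\mid K)-I(f;r_{\bar h}\mid K,y).$$
Apply the I-MMSE identity to both terms on the right. The normalized errors lie in $[0,1]$, so Fatou's lemma applies, with Lemma 7 for the first term and (15) for the second. Using (14) and letting $\bar h\to\infty$, we find
$$\liminf_n\tfrac1nI(f;y\mid K)\ge\min\mathcal P_Q.$$

**Step 4: comparison.** With (11) and (12), the last inequality says that $\limsup_n\int_0^1j_n\le\int_0^1J(a^\omega)\,d\omega$. Fix $\omega_0<1$ and subtract the integral over $(0,\omega_0)$, using (13) and Fatou's lemma. By monotonicity of $j_n$,
$$(1-\omega_0)\limsup_nj_n(\omega_0)\le\int_{\omega_0}^1J(a^\omega)\,d\omega\le(1-\omega_0)J(a_*).\qquad∎$$

**Remark 1.** By (11)–(13), the proof also gives $\frac1nI(f;y\mid K)\to\min_\lambda\mathcal P_Q(\lambda)$. This is a replica-symmetric formula for the problem with an unknown covariance.

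**Theorem 2.** *Under A1–A3, $I(D_n;y_0)\to J(a_*)$.*

*Proof.* The score $x_0^\top\hat\beta^{\rm mgd}$ is a function of $D_n$. So the lower bound follows from Theorem 1 and Lemmas 3(ii) and 4(ii).

For the upper bound, keep $(\Sigma,\beta_0)$ and draw $N=\lceil(1+\varepsilon)n\rceil$ points. The aspect ratio becomes $\gamma'=\gamma/(1+\varepsilon)$. Choose $\omega<1$ with $\omega(1+\varepsilon)>1$. With probability tending to one, at least $n$ labels other than the first are kept. Hence $j_N(\omega)\ge(1-o(1))I(D_n;y_0)$, and Lemma 8 gives
$$\limsup_nI(D_n;y_0)\le J(a_*(\gamma')).$$
It remains to show that $\limsup_{\gamma'\to\gamma}a_*(\gamma')\le a_*$.

Let $z_\gamma(m)$ be the right side of (1), and fix $s>0$ with $\operatorname{Im}m_\gamma(s)>0$. The nonconstant holomorphic function $z_\gamma-s$ vanishes at $m_\gamma(s)$. By Hurwitz's theorem, $z_{\gamma'}-s$ has a zero $m'\in\mathbb C^+$ that tends to $m_\gamma(s)$. By the open mapping theorem, points $z\in\mathbb C^+$ near $s$ have preimages under $z_{\gamma'}$ near $m'$. Uniqueness in (1) then forces $m'=m_{\gamma'}(s)$.

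Thus both $g$ and the density of $\mu$ converge at every such $s$. Fatou's lemma gives $\liminf e_{\gamma'}(\lambda)\ge e_\gamma(\lambda)$, that is, $\limsup\Gamma_{\gamma'}(\lambda)\le\Gamma_\gamma(\lambda)$.

Fix $\lambda>\lambda_*$. By Lemma 2, $\Lambda(\Gamma_{\gamma'}(\lambda))<\lambda$ for $\gamma'$ near $\gamma$. Hence $\lambda_*(\gamma')<\lambda$ and $a_*(\gamma')\le\Gamma_{\gamma'}(\lambda)$. Let $\gamma'\to\gamma$ and then $\lambda\downarrow\lambda_*$. ∎

## 5 Asymptotic Risks at the Optima

We can now state the main result.

**Theorem 3.** *Assume A1–A3, and let $(a_*,\lambda_*)$ solve (4), with $g$ given by (2). For every loss with values in $[0,1]$,*
$$\lim_{n\to\infty}{\rm Risk}_n^*=R_*:=\inf_dE\,\ell(d(U_{a_*}),Y).$$
*Moreover, for every $\varepsilon>0$ there are an MGD procedure (3) and a rule $d$, with all parameters and the total number of gradient steps independent of $n$, such that*
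$$\limsup_{n\to\infty}E\,\ell\big(d(x_0^\top\hat\beta^{\rm mgd}),y_0\big)\le R_*+\varepsilon.$$
*The estimator $\hat\beta^{\rm mgd}$ does not depend on the loss.*

*Proof.* By Lemma 3(ii), choose a matched design with $a=a_{T+1}\le a_*$ and a quantizer such that $I([U_a];Y)\ge J(a_*)-\varepsilon^2/2$. The variable $U_a$ can be generated from $U_{a_*}$ by scaling and adding noise. So Lemma 4(i) gives
$$R_*\le{\rm Risk}([U_a])\le R_*+\varepsilon/2.$$

Let $\hat u=x_0^\top\hat\beta^{\rm mgd}$. By Theorem 1 and Lemma 4(ii), $([\hat u],y_0)\to([U_a],Y)$ in total variation. A rule that is $\varepsilon/2$-optimal for $[U_a]$ therefore proves the second claim. This learner is invariant, so $\limsup{\rm Risk}_n^*\le R_*+\varepsilon$.

By Theorem 2 and lower semicontinuity,
$$\limsup_n\big[I(D_n;y_0)-I([\hat u];y_0)\big]\le\varepsilon^2/2.$$
Lemma 4(i) now gives
$${\rm Risk}(D_n)\ge{\rm Risk}([\hat u])-\varepsilon/2-o(1)\ge R_*-\varepsilon/2-o(1).$$
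Since $\varepsilon$ is arbitrary, the first claim follows. ∎

The parameters in Theorem 3 depend on the instance. For classification they can be learned at no asymptotic cost.

**Theorem 4.** *Fix finite label and action sets and a loss. There is one invariant learner, which does not depend on $\Sigma$, $\beta_0$ or $Q$, whose risk is ${\rm Risk}_n^*+o(1)$ whenever A1 and A3 hold.*

*Proof.* Consider the procedures (3) with rational step sizes, momenta and $c_t$, in which each $\phi_t(\cdot,y)$ is continuous and piecewise linear with finitely many rational parameters. Follow each by a rule that is constant on the cells of a quantizer. This family is countable, so fix an enumeration.

Hold out $\lceil\sqrt n\rceil$ samples, train the first $n$ members on the rest, and return the one with the least held-out loss. By Hoeffding's inequality, its risk exceeds that of any fixed member by at most $o(1)$.

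By compactness, it suffices to argue along subsequences on which A2 holds. Removing the held-out samples does not change $\gamma$. Take the procedure of Theorem 3. Approximate its scalar parameters by rationals. Approximate each $\phi_t$ in $L^2$ of the law of $(U_{a_t},Y)$ by an allowed function whose Lipschitz constant is larger by at most one.

By Lemma 5(i), the bound on $\|K\|$ and induction over the rounds, the two outputs are then as close in norm as we wish, with probability tending to one. The limit in Theorem 1 has no atom at a cut point, so the risks are close as well. Thus some fixed member has limiting risk at most $R_*+2\varepsilon$, and $\varepsilon$ is arbitrary. ∎

## 6 Examples

**Spherical signals.** A typical draw from a spherical Gaussian prior has $dB\propto\tau\,dG$. Multiplying (1) by $m$ and taking imaginary parts gives $s=\gamma\int\tau|1+\tau m(s)|^{-2}dG$ wherever $\operatorname{Im}m(s)>0$. Hence $g(s)\propto s$. The optimal $P$ in Lemma 3 is then proportional to $1/(s+c)$ for some $c>0$, and (7) turns it into the ridge filter $1/(s+c)$. For Gaussian responses, $\Lambda$ is constant and the working response is $y$ itself. We recover ridge, the benchmark of [Wang et al., 2022].

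**A signal along one spike.** Let $\Sigma$ have eigenvalue $\tau\ne1$ in the direction of $\beta_0$ and eigenvalue $1$ elsewhere. Then (1) is quadratic, and on the support of $\mu$,
$$g(s)=\frac{s}{\tau(\tau-1+\gamma)-(\tau-1)s}.$$
A learner that could use the eigenvectors of $\Sigma$ would read off $\pm\beta_0$. So a lower bound that reveals the covariance gives no excess risk here, whereas Theorem 3 gives the exact value.

**Noiseless halfspaces.** For $Y=\operatorname{sign}F$ and the zero-one loss,
$$R_*=\frac1\pi\arcsin\frac1{\sqrt{a_*}},\qquad1-av(a)=E\frac{\varphi(\sqrt{a-1}\,Z)^2}{\mathcal N(\sqrt{a-1}\,Z)\,\mathcal N(-\sqrt{a-1}\,Z)},$$
where $\varphi$ and $\mathcal N$ are the standard normal density and distribution function.

When $\Sigma=I$, the relation $a=\Gamma(\lambda)$ reads $a=1+a\lambda/(\gamma(a+\lambda))$. Then (4) becomes $\gamma(a-1)=a(1-av(a))$, the known equation of [Opper and Haussler, 1991; Barbier et al., 2019]. It gives $R_*$ of order $\gamma$ as $\gamma\to0$. A single round, which is a spectral filter applied to the labels, has $a_2\le1+\Lambda(1)/\gamma$ and hence error at least of order $\sqrt\gamma$. Refreshing the responses thus improves the risk by an unbounded factor.

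## 7 Conclusion

For log-concave generalized linear models with Gaussian features, we determined the limiting risk of the best rotation-invariant learner on each instance. Early-stopped MGD with refreshed responses attains it to any accuracy in a number of steps that does not grow with the sample size. In this setting no ridge penalty, radial kernel or invariantly trained network has an asymptotic advantage over it.

The results give no rate in $n$. They require a bounded condition number, allow negative step sizes and momenta, and do not assert that MGD on one fixed loss is optimal. The main question left open concerns likelihoods that are not log-concave, such as phase retrieval. There (4) can have several solutions, and we expect a gap between first-order methods and the best invariant learner.
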